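# Identification of multinomial choice models without special regressors: An order condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study choice among $J+1$ alternatives when the utility indices and the error distribution are both unknown, and no regressor is special or specific to an alternative. The indices vary in $d\le J$ dimensions, and a control variable with $K$ values shifts the error distribution in an unrestricted way. Under regularity conditions, we show that the model is generically identified from arbitrarily small supports if and only if $K(d-1)>J$. Two continuous regressors therefore suffice for any number of alternatives when the control takes enough values. With $J\ge3$ continuous regressors, a binary control suffices.

**Keywords:** Nonparametric identification, Discrete choice, Index model, Control variables, Order condition.

## 1. Introduction

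This paper determines how much variation is needed to identify the model
$$
\Pi(x,z)=\Lambda(h(x),z). \tag{1.1}
$$
Here $\Pi(x,z)\in\mathbb R^J$ is an observed vector of choice probabilities, $x$ is the value of a regressor $X$, and $z$ is the value of a control $Z$. The index $h(x)\in\mathbb R^J$ and the link $\Lambda$ are unknown. All that the researcher knows about $\Lambda(\cdot,z)$ is that it is a subgradient of a strictly convex function, as in additive random utility models (ARUM) and perturbed utility models.

Fosgerau and Kristensen (2021) identify such models without large support when the index has the form $g(w)+h(x)$, where $g$ is known and $g(W)$ varies continuously in all $J$ dimensions. They also show that controls help, by linking regions on which the index has been identified. We show that controls can replace the special regressors $W$ altogether, and we find the exact rate at which they substitute for continuous variation. Let $K$ be the number of values of $Z$, and let $d$ be the dimension of the range of $h$, which is typically the smaller of $J$ and the number of continuous regressors. Both numbers are observed. The *order condition* is
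$$
K(d-1)>J. \tag{1.2}
$$
There are three contributions.

First, (1.2) is generically sufficient (Theorem 2). Fix any index function whose range is a connected analytic manifold, for instance a connected open set. In any sufficiently flexible family of error distributions, almost every member is identified, however small the support of the regressors. Identification is against all structures of the form (1.1), including nonsmooth ones outside the family. With $d=2$ it takes $J+1$ control values. With $d=J$ it takes three values if $J=2$ and two if $J\ge3$.

Second, (1.2) cannot be weakened (Theorem 3). If $K(d-1)<J$, no smooth ARUM is identified, however large the support. If $K(d-1)=J$, generic analytic ARUM are not identified from small supports. In both cases the observationally equivalent structures that we construct are themselves ARUM with positive densities.

Third, when $Z$ takes somewhat more values, identification can be verified through a rank condition on the first derivatives of $\Pi$ (Theorem 1). For example, data generated by a logit with a control function identify the nonparametric model for almost all loadings, whereas data from the same logit with zero loadings do not.

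Utility has no natural origin or unit, so we use the following notion.

**Definition 1.** The structure $(h,\Lambda)$ is *identified* if every structure $(\tilde h,\tilde\Lambda)$ that generates the same $\Pi$ satisfies $\tilde h=\lambda h+c$ for a scalar $\lambda>0$ and a vector $c\in\mathbb R^J$.

In that case $\tilde\Lambda(\lambda a+c,z)=\Lambda(a,z)$ for all $a$ in the range of $h$, so the link is identified there too.

The proof of sufficiency has three steps. Slutsky symmetry at each $z$ gives a linear system of differential equations that any competing index must solve. Under (1.2), a dimension count shows that this system generically determines the derivatives of the index, up to a common factor, along certain directions, and Lie brackets extend this to all directions. Finally, connectedness joins the local conclusions across the exceptional points.

Nonparametric identification of multinomial choice has mostly relied on regressors that are specific to the alternatives, as in Matzkin (1993) and Lewbel (2000). Kashaev (2023) avoids large support through a parametric restriction on one unobservable. Berry and Haile (2024) need no alternative-specific regressors, and they allow for market-level unobservables, which we do not. Their main results use at least $J$ consumer characteristics and demand shocks that shift the index additively.

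The closest papers are those that identify an index from symmetry. Allen and Rehbeck (2019) do so with alternative-specific regressors. Kristensen and Zhu (2026) work with the form (1.1), controls included, and a link with a symmetric positive definite Jacobian; their result for rational inattention models is stated for alternative-specific covariates. We regard Theorem 1 as a variant of these arguments. To our knowledge, the order condition and its converse are new.

Two mathematical antecedents should also be credited. Gromov (1986, Section 2.3.8) studies generic linear differential operators by counting derivatives, and we borrow his device for underdetermined systems in Theorem 3. When $K=2$ and $d=J$, our system prescribes the eigenvectors of a Jacobian. Benfield, Jenssen and Kogan (2019) study that problem and note that most frames admit only trivial solutions.

Section 2 gives two examples, and Section 3 states the assumptions. Section 4 contains the results and proofs, Section 5 applies them, and Section 6 concludes.

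## 2. Two motivating examples

### 2.1. Additive random utility

An agent chooses the alternative with the largest of the utilities
$$
U_0=0,\qquad U_j=h_j(X)+\varepsilon_j,\quad j=1,\dots,J.
$$
Conditionally on $Z$, the vector $\varepsilon$ is independent of $X$ and has support $\mathbb R^J$. Every regressor may enter every utility. The surplus function is
$$
G_z(a)=E\big[\max\{0,a_1+\varepsilon_1,\dots,a_J+\varepsilon_J\}-\max\{0,\varepsilon_1,\dots,\varepsilon_J\}\mid Z=z\big].
$$
It is finite and convex. It is strictly convex because, for $a\ne b$, the midpoint inequality for the integrand is strict when $\varepsilon$ is near $-(a+b)/2$. The choice probabilities are a subgradient of $G_z$ at $h(x)$, even if $\varepsilon$ has atoms (McFadden, 1981; Sørensen and Fosgerau, 2022). Thus (1.1) holds whenever tie-breaking depends on $X$ only through $h(X)$.

The control may be a first-stage residual for an endogenous regressor, as in Petrin and Train (2010). It may also label populations that share the function $h$ but have different distributions of tastes. For instance, let households choose among $J$ hospitals and let $X$ be the place of residence. Berry and Haile (2024) point out that the $J$ distances lie on a two-dimensional surface, so they cannot serve as $J$ special regressors. Here $d=2$, and (1.2) asks for $J+1$ types of household.

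### 2.2. Perturbed utility

Let $\Lambda(a,z)$ maximize $a^\top q+\Omega(q|z)$ over $\{q\in\mathbb R^J_+:\sum_jq_j\le1\}$, as in Hofbauer and Sandholm (2002). Suppose that $\Omega(\cdot|z)$ is concave and continuous, and that it is differentiable in the interior with a gradient whose norm diverges at the boundary. The maximized value $G_z(a)$ is convex, and its subgradients are the maximizers. Each maximizer satisfies $a=-\nabla\Omega(q|z)$. Distinct values of $a$ therefore share no subgradient, so $G_z$ is strictly convex.

## 3. General framework

We take $\Pi$ to be known on a product set $\mathcal X\times\mathcal Z$. Other supports are discussed in Section 5.3. A *structure* is any pair $(h,\Lambda)$ that satisfies the following.

**Assumption 1.** For each $z\in\mathcal Z$ there is a strictly convex $G_z:\mathbb R^J\to\mathbb R$ such that $\Lambda(a,z)\in\partial G_z(a)$ for all $a$.

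Unless we say otherwise, this is the only restriction on competing structures. The next two assumptions concern the structure that generates the data, and they are maintained throughout.

**Assumption 2.** Each $G_z$ is $C^\infty$ and has a positive definite Hessian $H_z$.

Then $\Lambda(\cdot,z)=\nabla G_z$ is a diffeomorphism of $\mathbb R^J$ onto an open set. A *smooth ARUM* is an ARUM that satisfies Assumption 2 and whose errors have continuous, strictly positive conditional densities.

**Assumption 3.** The set $\mathcal A=h(\mathcal X)$ is a connected embedded $C^\infty$ submanifold of $\mathbb R^J$ of dimension $d\ge1$.

As in Fosgerau and Kristensen (2021), the restriction is on the range of the index. Neither $X$ nor $h$ has to be continuous, and $\mathcal A$ may be bounded. The number $d$ is observed, since it is also the dimension of $\Pi(\mathcal X,z)$. If $d=J$, then $\mathcal A$ is open and hence an analytic manifold.

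We say that $(h,\Lambda)$ is *identified from arbitrarily small supports* if, for every nonempty connected relatively open $\mathcal A'\subseteq\mathcal A$, it is identified when $\mathcal X$ is replaced by $h^{-1}(\mathcal A')$. This includes $\mathcal A'=\mathcal A$.

No condition on $K$, $d$ and $J$ alone can identify every structure, because $\Lambda$ might not depend on $z$. We therefore need a notion of genericity. Let $\mathcal Z=\{1,\dots,K\}$ and $m=Jd$. Let $\mathbf g$ list the distinct partial derivatives of $G_1,\dots,G_K$ of orders $1,\dots,m+1$ at a point, and let $\mathcal G$ be the Euclidean space of all such lists.

**Definition 2.** Let $\Theta$ be an open subset of a Euclidean space. Let $G_z^\theta(a)$ be $C^\infty$ in $(a,\theta)$ and satisfy Assumption 2 for each $\theta\in\Theta$. The family is *flexible* if, at each $a\in\mathcal A$, the map $\theta\mapsto\mathbf g(a,\theta)\in\mathcal G$ has a surjective derivative everywhere.

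Section 5.1 shows that, for bounded $\mathcal A$, every smooth ARUM belongs to a flexible family of ARUM, and that mixtures of logits are flexible. The family serves only to give meaning to "almost every". The researcher does not know it.

Finally, for a chart $\gamma:\mathcal S\to\mathcal A$, with $\mathcal S\subseteq\mathbb R^d$ open and connected, we write
$$
B=D\gamma,\qquad P_z=\nabla G_z\circ\gamma,\qquad A_z=DP_z=H_zB,\qquad S_z=B^\top H_zB.
$$
The matrices $B$ and $A_z$ are $J\times d$. Unit vectors are denoted $e_k$.

## 4. Main results

### 4.1. A linear system and a rank condition

We first show that a competing index solves a linear system. For $u:\mathcal S\to\mathbb R^J$, define
$$
L_zu=A_z^\top Du-(Du)^\top A_z,\qquad (L_zu)_{kl}=\partial_kP_z^\top\partial_lu-\partial_lP_z^\top\partial_ku .
$$
These are the coefficients of the two-form $\sum_jdP_{zj}\wedge du_j$, so the equation $L_zu=0$ does not depend on the chart. It is also unaffected by an affine change of coordinates $a\mapsto Ma+b$, under which $u$ becomes $Mu+b$ and $P_z$ becomes $M^{-\top}P_z$.

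Call a map on a subset of $\mathcal A$ *trivial* if it has the form $a\mapsto\lambda a+c$ with $\lambda\in\mathbb R$.

**Lemma 1.** *If $(\tilde h,\tilde\Lambda)$ generates the same $\Pi$ as $(h,\Lambda)$, then $\tilde h=\phi\circ h$ for a continuous $\phi:\mathcal A\to\mathbb R^J$. In every chart, $u=\phi\circ\gamma$ satisfies*
$$
L_zu=0,\qquad z\in\mathcal Z, \tag{4.1}
$$
*in the sense of distributions. If $\phi$ is trivial, then $\lambda>0$.*

*Proof.* The conjugate $\tilde G_z^*$ of the finite strictly convex function $\tilde G_z$ is $C^1$ on an open set containing all subgradients of $\tilde G_z$, and its gradient inverts $\partial\tilde G_z$ (Rockafellar, 1970, Theorems 23.5, 25.5, 26.1 and 26.3). Hence $\tilde h(x)=\nabla\tilde G_z^*(\Lambda(h(x),z))$ for every $z$. This defines a continuous $\phi$, the same for all $z$.

The $C^1$ functions $\omega_z=\tilde G_z^*\circ P_z$ satisfy
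$$
\nabla\omega_z=A_z^\top u. \tag{4.2}
$$
Equating $\partial_k\partial_l\omega_z$ and $\partial_l\partial_k\omega_z$ gives (4.1).

Let $\phi$ be trivial and take $a\ne b$ in $\mathcal A$. Then $(\Lambda(a,z)-\Lambda(b,z))^\top(a-b)>0$, so monotonicity of $\tilde\Lambda$ gives $\lambda\ge0$. Since $\Pi(\cdot,z)$ is not constant, $\lambda\neq0$. ∎

System (4.2) has $Kd$ equations in $J+K$ unknown functions. The order condition says exactly that there are more equations than unknowns.

Next we pass from local to global conclusions. Call a subset of $\mathcal A$ *negligible* if it lies in a countable union of embedded smooth hypersurfaces of $\mathcal A$.

**Lemma 2.** *Let $d\ge2$. If a continuous $\phi:\mathcal A\to\mathbb R^J$ is trivial near every point outside a negligible set, then it is trivial.*

*Proof.* Two trivial maps that agree at two points coincide. A locally trivial map on a connected open set is therefore trivial, and it suffices to show that the closed set $E$ of points near which $\phi$ is not trivial is empty.

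Suppose that it is not. The set $E$ is covered by countably many compact pieces of hypersurfaces. By Baire's theorem, there are an open set $O$ and a hypersurface $\Sigma$ with $\emptyset\ne E\cap O\subseteq\Sigma$. Shrink $O$ around a point of $E$ to a coordinate ball that $\Sigma$ cuts into two half-balls. On each half, $\phi$ is trivial. By continuity the two trivial maps agree on $O\cap\Sigma$, which has more than one point because $d\ge2$. Thus $\phi$ is trivial on $O$, a contradiction. ∎

We say that the *rank condition* holds at a point if the $J\times d$ matrices $V$ that make every $A_z^\top V$ symmetric form a one-dimensional space. This space always contains $B$. The condition is verifiable, since the $P_z$ can be obtained by parametrizing the observed set $\{(\Pi(x,z))_{z}:x\in\mathcal X\}$.

**Theorem 1.** *If $d\ge2$ and the rank condition holds outside a negligible set, then $(h,\Lambda)$ is identified from arbitrarily small supports.*

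*Proof.* At a point where the condition holds, finitely many $z$ suffice. The corresponding map $V\mapsto(A_z^\top V-V^\top A_z)_z$ has rank $Jd-1$, the largest possible, and so has this rank nearby. The orthogonal projection onto the complement of $\mathbb RB$ therefore factors through this map with smooth coefficients. By (4.1), $Du=\lambda B$ locally for a distribution $\lambda$.

Equality of mixed derivatives gives $(\partial_k\lambda)\partial_l\gamma=(\partial_l\lambda)\partial_k\gamma$. The columns of $B$ are independent and $d\ge2$, so $\lambda$ is constant, and then so is $u-\lambda\gamma$. Now apply Lemmas 1 and 2 to any connected open $\mathcal A'$. ∎

The rank condition requires $K\binom d2\ge Jd-1$. It thus fails for $K=2$, and for $d=2$ it needs $K\ge2J-1$. To reach (1.2) we must use higher derivatives.

### 4.2. Sufficiency of the order condition

Throughout this subsection $K(d-1)>J$. Since $d\le J$, this implies $K\ge2$ and $d\ge2$, with $d\ge3$ if $K=2$.

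For a $d\times K$ matrix $v$ with columns $v_z$, put $Av=\sum_zA_zv_z$, and regard $A$ as a $J\times Kd$ matrix. Define
$$
N=\ker A,\qquad N_S=\Big\{v:\sum_zS_zv_z=0\Big\}\supseteq N,
$$
$$
\Psi(A)=\det(AA^\top)I-A^\top\operatorname{adj}(AA^\top)A.
$$
The matrix $\Psi(A)$ is polynomial in $A$. It equals $\det(AA^\top)$ times the orthogonal projection onto $N$.

We will show that several polynomials are nonzero by giving examples, which need not have positive definite Hessians. The examples use the following observation. In coordinates where $B=\binom I0$, we have $A_z=\binom{S_z}{R_z}$, with $S_z$ an arbitrary symmetric matrix and $R_z$ arbitrary. Moreover, $K+1\le Kd-J\le Kd-d$. Hence:

(∗) If some $S_z$ is invertible, then for any subspace of $N_S$ of dimension at most $K+1$, the $R_z$ can be chosen so that $A$ has rank $J$ and $N$ contains that subspace.

Given a $J\times d$ matrix $V$ and a hyperplane $\mathcal H\subset\mathbb R^d$ through the origin, let $\sigma(V,\mathcal H)$ be the dimension of the space of linear functionals on $\mathcal H^K$ of the form
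$$
v\mapsto\sum_z\big(p_z^\top Vv_z-b^\top A_zv_z\big),\qquad b\in\mathbb R^J,\quad p_z\in(B\mathcal H)^\perp. \tag{4.3}
$$

**Lemma 3.** *Fix $B$. For almost all symmetric $H_1,\dots,H_K$ the following holds. If $A_1^\top V$ is symmetric and $\sigma(V,\mathcal H)\le J$ for every $\mathcal H$, then*
$$
\text{there is }\lambda\in\mathbb R\text{ such that }Vv=\lambda Bv\text{ for all }v\in N. \tag{4.4}
$$

*Proof.* Take $B=\binom I0$. Fix a plane $\Xi\subseteq\mathbb R^d$, containing no coordinate axis if $K=2$. For $\xi\in\mathbb C^d$, let $T(\xi)$ be the map $v\mapsto v^\top\xi$ from the complexification of $N$ to $\mathbb C^K$. Consider two properties:

(a) $A$ has rank $J$, and $T(\xi)$ is onto for each nonzero $\xi$ in the complexification $\Xi_{\mathbb C}$.

(b) $A$ has rank $J$, and the only $K\times K$ matrices $\Gamma$ that make $v^\top S_1v\,\Gamma$ symmetric for all $v\in N$ are multiples of the identity.

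*Step 1: both properties hold almost everywhere.* Property (a) fails exactly when some functional $v\mapsto\xi^\top vt$, with $0\ne\xi\in\Xi_{\mathbb C}$ and $0\ne t\in\mathbb C^K$, vanishes on the range of $\Psi(A)$. This is an algebraic condition on the $H_z$, because projection along $\mathbb P^1\times\mathbb P^{K-1}$ preserves complex algebraic sets. After polarization in $v$, property (b) says that a matrix with polynomial entries has its largest possible rank, $K^2-1$. Each property thus fails on an algebraic set, and one example of each suffices. In both examples, $S_1=I$ and $S_2=\operatorname{diag}(1,\dots,d)$.

For (a), let every entry of $S_z$ equal one for $z\ge3$. If $v\mapsto\xi^\top vt$ vanished on $N_S$, there would be $y\neq0$ with $t_z\xi=S_zy$ for all $z$. Then $y=t_1\xi$, and $\xi$ would be a common eigenvector of the $S_z$. The matrix $S_2$ forces $\xi$ onto a coordinate axis. This is excluded by the choice of $\Xi$ if $K=2$, and by $S_3$ otherwise.

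So each of these functionals is nonzero on $N_S$, and the $(K+1)$-tuples of elements of $N_S$ that it annihilates have codimension $K+1$. Up to scale, the functionals form a $K$-dimensional algebraic family. The tuples annihilated by at least one of them therefore lie in a proper algebraic set. Choose a real tuple outside it and apply (∗).

For (b), let $S_z=0$ for $z\ge3$. Then $e_k\tau^\top\in N_S$ whenever $\tau_1+k\tau_2=0$. For $v=e_k\tau^\top\neq0$, symmetry of $v^\top v\,\Gamma$ means that $\tau$ is an eigenvector of $\Gamma^\top$.

- If $K=2$, use (∗) to place $e_k(k,-1)$ in $N$ for $k=1,2,3$. A $2\times2$ matrix with three pairwise independent eigenvectors is scalar.
- If $K\ge3$, place in $N$ all $e_1\tau^\top$ with $\tau_1+\tau_2=0$, and all $e_2\tau^\top$ with $\tau$ in the span of $2e_1-e_2$ and $e_3$. These span $K+1$ dimensions. Then $\Gamma^\top$ is scalar on a hyperplane and on a plane. The two subspaces share $e_3$ and together span $\mathbb R^K$, so $\Gamma$ is scalar.

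*Step 2: (a) and (b) imply the claim.* Take $p\in\mathbb R^J$ such that $T(B^\top p)$ is onto, and let $\mathcal H=(B^\top p)^\perp$. Then $p\in(B\mathcal H)^\perp$. The real kernel of $T(B^\top p)$ is $N\cap\mathcal H^K$ and has dimension $Kd-J-K$. So $A$ has rank $J$ on $\mathcal H^K$, and the functionals (4.3) with all $p_z=0$ already span $J$ dimensions.

Since $\sigma(V,\mathcal H)\le J$, each functional $v\mapsto p^\top Vv_z$ is one of them, and so vanishes on $N\cap\mathcal H^K$. Thus $\ker T(B^\top p)\subseteq\ker T(V^\top p)$, and there is a unique matrix $\Gamma(p)$ with
$$
T(V^\top p)=\Gamma(p)^\top T(B^\top p).
$$

By Cramer's rule, each entry of $\Gamma(p)$ is a rational function, homogeneous of degree zero, whose reduced denominator divides every maximal minor of $T(B^\top p)$. A nonconstant common factor of these minors would be a homogeneous polynomial in $\xi=B^\top p$. It would vanish at a nonzero point of $\Xi_{\mathbb C}$, contrary to (a). Hence $\Gamma$ is constant, and $Vv=Bv\Gamma$ for all $v\in N$.

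Finally, $v^\top S_1v\,\Gamma=v^\top A_1^\top Vv$ is symmetric. So $\Gamma=\lambda I$ by (b). ∎

We now differentiate the system. Let $\mathbf u$ list the derivatives of $u$ of orders $1,\dots,m$ at $s$. The derivatives at $s$ of $L_1u,\dots,L_Ku$ of orders $0,\dots,m-1$ form a vector $\mathbf L(s,\mathbf g)\mathbf u$, where $\mathbf g$ is evaluated at $\gamma(s)$. The matrix $\mathbf L(s,\mathbf g)$ is linear in $\mathbf g$, and it is analytic in $s$ if $\gamma$ is.

**Lemma 4.** *Fix $s$. For almost every $\mathbf g\in\mathcal G$, each solution of $\mathbf L(s,\mathbf g)\mathbf u=0$ satisfies (4.4) with $V=Du(s)$.*

*Proof.* Discard the null set of $\mathbf g$ excluded in Lemma 3. Let $\mathcal I$ be the set of remaining pairs $(\mathbf g,\mathbf u)$ that solve the equations but violate (4.4). Put
$$
\rho=(J+1)\binom{m-1+d}{d}=J\binom{m+d}{d},
$$
where the equality uses $m=Jd$. The vector $\mathbf u$ has $\rho-J$ entries.

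We claim that the derivative of $(\mathbf g,\mathbf u)\mapsto\mathbf L(s,\mathbf g)\mathbf u$ has rank at least $\rho$ at each point of $\mathcal I$. Given the claim, the implicit function theorem covers $\mathcal I$ by countably many manifolds of dimension $\dim\mathcal G-J$. Their projections on $\mathcal G$ are null, which proves the lemma.

Fix a point of $\mathcal I$. Lemma 3 gives a hyperplane $\mathcal H$ with $\sigma(V,\mathcal H)\ge J+1$. Choose affine coordinates $a=(s,y)\in\mathbb R^d\times\mathbb R^{J-d}$, centred at the point, and reparametrize so that
$$
\gamma(s)=(s,\kappa(s)),\qquad\kappa(0)=0,\qquad D\kappa(0)=0, \tag{4.5}
$$
and $\mathcal H$ is spanned by $e_2,\dots,e_d$. These changes act linearly and invertibly on the lists of derivatives, so they preserve the rank. Now $p_z\in(B\mathcal H)^\perp$ means $p_{z2}=\dots=p_{zd}=0$.

Order the monomials $s^\beta$ by degree, then by the exponent $\beta_1$, and break remaining ties arbitrarily. For $|\beta|\le m-1$, consider the variations
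$$
\dot u=b\,s_1s^\beta,\qquad
\dot G_z(s,y)=s_1s^\beta\Big(\frac{p_{z1}s_1}{\beta_1+2}+\sum_{i=1}^{J-d}p_{z,d+i}\,y_i\Big).
$$
Their degrees are at most $m$ and $m+1$, respectively. Since $\kappa(s)=O(|s|^2)$, the induced variation of $P_z$ is $p_zs_1s^\beta$ plus terms of two kinds: those of degree above $|\beta|+1$, and those of degree $|\beta|+1$ that are divisible by $s_1^{\beta_1+2}$. For $l\ge2$, the variation of $(L_zu)_{1l}$ is therefore
$$
(\beta_1+1)\big(p_z^\top Ve_l-b^\top A_ze_l\big)s^\beta+\text{later monomials}.
$$
These variations and equations form a block triangular matrix with one diagonal block for each of the $\binom{m-1+d}{d}$ multi-indices $\beta$. Each diagonal block has rank $\sigma(V,\mathcal H)\ge J+1$. This proves the claim. ∎

The columns of the elements of $N$ need not span $\mathbb R^d$, so (4.4) may restrict $Du$ in only a few directions. The next two lemmas recover the others. For vector fields $Y_1,Y_2$ on $\mathcal S$, write $\operatorname{ad}Y=[Y_1,Y]$ for the Lie bracket with $Y_1$, and set
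$$
\Delta=\det\big(Y_1,\,Y_2,\,\operatorname{ad}Y_2,\dots,\operatorname{ad}^{d-2}Y_2\big).
$$
We take $Y_1,Y_2$ to be the first two columns of $Y(s)=\Psi(A(s))Y^0(s)\in N$, where $Y^0$ is a fixed $d\times K$ matrix of polynomials. Then $\Delta=\Delta(s,\mathbf g)$ is a polynomial in $s$, $\mathbf g$ and finitely many derivatives of $\gamma$ at $s$.

**Lemma 5.** *Each point of $\mathcal A$ has affine coordinates, a chart of the form (4.5) and a matrix $Y^0$ such that $\Delta(0,\mathbf g)\ne0$ for some $\mathbf g$.*

*Proof.* Suppose first that $\kappa\equiv0$. Take $G_z(s,y)=F_z(s)+n_z(s)^\top y$, so that $A_z=\binom{\nabla^2F_z}{Dn_z}$. Let
$$
F_1=-\sum_{k=2}^d\frac{s_ks_1^{k-1}}{k-1},\qquad F_2=\frac{|s|^2}2,\qquad Y_1^0=e_1,\qquad Y_2^0=-\nabla\partial_1F_1,
$$
and let $F_z=0$ and $Y_z^0=0$ for $z\ge3$. Then $\sum_z\nabla^2F_z\,Y_z^0\equiv0$. Also $\partial_1^iY_2^0(0)=i!\,e_{i+2}$ for $0\le i\le d-2$, so the determinant formed from $Y_1^0,Y_2^0$ is nonzero at the origin.

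By (∗), choose the $R_z$ so that $A(0)$ has rank $J$ and annihilates $Y^0(0)$. In particular, $R_1e_1+R_2e_2=0$. Put $n_z=R_zs$ for $z\ge2$. Define $n_1$ by $\partial_1n_1=-R_2Y_2^0$, with $n_1=R_1s$ on $\{s_1=0\}$. Then $Dn_z(0)=R_z$ for all $z$, and $A(s)Y^0(s)\equiv0$.

Hence $Y=\delta Y^0$, where $\delta=\det(AA^\top)$ and $\delta(0)\ne0$. Multiplying both fields by $\delta$ multiplies each column in $\Delta$ by a power of $\delta$, modulo earlier columns. So $\Delta(0,\mathbf g)\ne0$.

For general $\kappa$, the dilation $a\mapsto a/t$ replaces $\kappa(s)$ by $\kappa(ts)/t$. Every derivative of this function at the origin tends to zero with $t$. By continuity, the same $Y^0$ and $\mathbf g$ work in the dilated coordinates for small $t$. ∎

**Lemma 6.** *Let $u$ be a continuous solution of (4.1) on a connected open set on which $\Delta\ne0$. Suppose that $(Du)Y_i=\lambda BY_i$ for $i=1,2$ and some distribution $\lambda$. Then $\lambda$ and $u-\lambda\gamma$ are constant.*

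*Proof.* Let vector fields act as directional derivatives, and put $M=Du-\lambda B$. Then $MY_i=0$, and $A_1^\top M$ is symmetric. Differentiating $Y_iu=\lambda\,Y_i\gamma$ gives
$$
M[Y_1,Y_2]=B\big\{(Y_1\lambda)Y_2-(Y_2\lambda)Y_1\big\}.
$$
Multiply on the left by $Y_i^\top A_1^\top$. By symmetry, the left side becomes $[Y_1,Y_2]^\top A_1^\top MY_i=0$. Thus
$$
Y_i^\top S_1\big\{(Y_1\lambda)Y_2-(Y_2\lambda)Y_1\big\}=0,\qquad i=1,2.
$$
The matrix $S_1$ is positive definite by Assumption 2, and $Y_1,Y_2$ are independent. Hence $Y_1\lambda=Y_2\lambda=0$.

It follows that $Y_1$ and $Y_2$ annihilate both $\lambda$ and $u-\lambda\gamma$. So do their iterated brackets. Since $\Delta\ne0$, these fields span $\mathbb R^d$ at every point, and both distributions are constant. ∎

We can now prove the main result.

**Theorem 2.** *Let $K(d-1)>J$, let $h$ satisfy Assumption 3, and let $\{\Lambda^\theta\}$ be the links of a flexible family.*

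*(i) If $\mathcal A$ is an analytic manifold, then for Lebesgue almost every $\theta$ the structure $(h,\Lambda^\theta)$ is identified from arbitrarily small supports.*

*(ii) If $\mathcal A$ is only $C^\infty$, the same holds provided that competing structures also satisfy Assumption 2.*

*Proof.* Cover $\mathcal A$ by countably many charts from Lemma 5, each so small that the polynomial $\Delta(s,\cdot)$ is nonzero for every $s\in\mathcal S$. Work in one chart. Let $\pi(s,\mathbf g)\mathbf u$ list the $2\times2$ minors of
$$
\begin{pmatrix}VY_1&BY_1\\ VY_2&BY_2\end{pmatrix},\qquad V=Du(s).
$$
This is linear in $\mathbf u$. Because $Y\in N$, Lemma 4 shows that for each $s$ and almost every $\mathbf g$,
$$
\ker\mathbf L(s,\mathbf g)\subseteq\ker\pi(s,\mathbf g). \tag{4.6}
$$

(i) Here $\mathbf L$, $\pi$ and $\Delta$ are analytic on the connected set $\mathcal S\times\mathcal G$. Let $r$ be the largest rank of $\mathbf L$, and let $\mu$ be an $r\times r$ minor of $\mathbf L$ that is not identically zero. By (4.6) and Fubini's theorem, the minors of order $r+1$ of the stacked matrix $\binom{\mathbf L}{\pi}$ vanish almost everywhere, and so everywhere. On $\{\mu\ne0\}$, Cramer's rule then gives $\pi=Q\mathbf L$ with a smooth matrix $Q$.

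The analytic function $\mathcal R=\mu\Delta$ is not identically zero, so each of its zeros has finite order. Its zero set therefore lies in the countably many hypersurfaces $\{\partial^\alpha\mathcal R=0,\ \nabla\partial^\alpha\mathcal R\ne0\}$. By flexibility, $(s,\theta)\mapsto(s,\mathbf g(\gamma(s),\theta))$ is a submersion, so their preimages are hypersurfaces of $\mathcal S\times\Theta$. By Sard's theorem, almost every $\theta$ is a regular value of the projection of each preimage on $\Theta$. For such $\theta$, the set
$$
E_\theta=\{s:\mathcal R(s,\mathbf g(\gamma(s),\theta))=0\}
$$
is negligible. Fix a $\theta$ with this property in every chart.

Take a connected open $\mathcal A'\subseteq\mathcal A$ and a structure that generates the same $\Pi$ on $h^{-1}(\mathcal A')\times\mathcal Z$. Let $\phi$ and $u$ be as in Lemma 1. Near any $s\notin E_\theta$, the relation $\pi=Q\mathbf L$ is an identity between differential operators with smooth coefficients. It therefore applies to distributions, and (4.1) gives $\pi\mathbf u=0$.

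Since $BY_1\ne0$ there, we obtain $(Du)Y_i=\lambda BY_i$, $i=1,2$, for a distribution $\lambda$. By Lemma 6, $\phi$ is trivial near $\gamma(s)$. Lemmas 1 and 2, applied to $\mathcal A'$, complete the proof of (i).

(ii) Preimages of null sets under submersions are null. By Fubini's theorem, for almost every $\theta$, both (4.6) and $\Delta\ne0$ hold at almost every $s$. The map $u$ is now smooth, so $\pi\mathbf u=0$ almost everywhere, and hence everywhere. Lemma 6 gives $Du\in\mathbb RB$ on the dense open set $\{\Delta\neq0\}$, and continuity extends this to all points. The last paragraph of the proof of Theorem 1 then applies. ∎

### 4.3. Necessity of the order condition

To disprove identification, we must turn solutions of (4.2) into random utility models. The first step is a perturbed form of the classical formula for the error density in terms of the surplus (McFadden, 1981).

**Lemma 7.** *Let $G$ be the surplus of a smooth ARUM with density $f$. If $\eta\in C^\infty$ is supported in a given compact set and is small enough in $C^{J+1}$, then $\nabla(G+\eta)$ is the link of a smooth ARUM.*

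*Proof.* Put
$$
\mathcal D=(-1)^{J-1}\partial_1\cdots\partial_J(\partial_1+\dots+\partial_J),\qquad \tilde f(e)=f(e)+(\mathcal D\eta)(-e).
$$
Then $\tilde f$ integrates to one. For small $\eta$, it is positive and the Hessian of $G+\eta$ is positive definite.

Alternative $j$ is chosen when $a+\varepsilon=r_j\iota-\sum_{k\ne j}r_ke_k$ for some $r\in(0,\infty)^J$, where $\iota$ is the vector of ones. This parametrization has unit Jacobian. Replacing $f$ by $\tilde f$ thus changes the probability of $j$ by
$$
\int_{(0,\infty)^J}(\mathcal D\eta)\Big(a-r_j\iota+\sum_{k\ne j}r_ke_k\Big)\,dr=\partial_j\eta(a),
$$
as one sees by integrating one variable at a time. ∎

**Lemma 8.** *Consider a smooth ARUM with finite $\mathcal Z$, a set $\mathcal A'\subseteq\mathcal A$ and a map $\varphi:\mathcal A'\to\mathbb R^J$. Suppose that for each $z$ there is a smooth $\psi_z$, compactly supported in $\Lambda(\mathbb R^J,z)$, with $\nabla\psi_z(\Lambda(a,z))=\varphi(a)$ on $\mathcal A'$. Then, for small $t$, some smooth ARUM with index $h+t\varphi\circ h$ generates the same $\Pi$ on $h^{-1}(\mathcal A')\times\mathcal Z$.*

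*Proof.* Suppress $z$. The map $\Phi(a)=a+t\nabla\psi(\Lambda(a))$ is the identity outside a compact set, and it is a diffeomorphism for small $t$. Define $\tilde G$ by
$$
\tilde G(\Phi(a))=G(a)+t\big\{\Lambda(a)^\top\nabla\psi(\Lambda(a))-\psi(\Lambda(a))\big\}.
$$
The differential of the right side is $\Lambda^\top d\Phi$, so $\nabla\tilde G\circ\Phi=\Lambda$. The difference $\tilde G-G$ is supported in a fixed compact set and tends to zero with all its derivatives as $t\to0$. Apply Lemma 7. ∎

**Theorem 3.** *(i) If $K(d-1)<J$, then no smooth ARUM is identified, even among smooth ARUM.*

*(ii) Let $K(d-1)=J$, let $\mathcal A$ be analytic, and fix $a\in\mathcal A$. Consider a flexible family of smooth ARUM whose surplus functions are analytic near $\mathcal A$. For almost every $\theta$, identification fails among smooth ARUM when $\mathcal X$ is replaced by $h^{-1}(\mathcal A')$, for every small enough neighbourhood $\mathcal A'$ of $a$.*

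*Proof.* (i) Fix a small chart. Write (4.2) as $\mathcal L(u,\omega)=0$, a first-order system of $Kd$ equations in $J+K>Kd$ unknowns. Following Gromov (1986), we look for solutions
$$
(u,\omega)=\sum_{|\alpha|\le n}\partial^\alpha(b_\alpha\zeta), \tag{4.7}
$$
where $b_\alpha(s)\in\mathbb R^{J+K}$ and $\zeta$ is an arbitrary scalar test function.

By Leibniz's rule there are smooth matrices $C_{\alpha\beta}$ such that $\mathcal L\partial^\alpha w=\sum_{|\beta|\le n+1}\partial^\beta(C_{\alpha\beta}w)$ for all $w$. So (4.7) solves the system if $\sum_\alpha C_{\alpha\beta}b_\alpha=0$ for every $\beta$. At each $s$, these are $Kd\binom{n+1+d}{d}$ homogeneous linear equations in $(J+K)\binom{n+d}{d}$ unknowns. For large $n$, the unknowns outnumber the equations.

On a small open set where this linear system has maximal rank, it has a smooth nonvanishing solution $(b_\alpha)$. The operator in (4.7) is then nonzero. We obtain a nonzero, smooth, compactly supported solution $(u,\omega)$. Here $u\not\equiv0$, since otherwise $\nabla\omega_z=0$ and compact support would give $\omega=0$. Let $\varphi=u\circ\gamma^{-1}$, extended by zero to $\mathcal A$. This map is not trivial, because it vanishes on an open set but not everywhere.

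It remains to construct the $\psi_z$. Choose a constant matrix $E_z$ that completes $A_z$ to an invertible matrix. Since $\mathcal A$ is embedded and the chart is small, $(s,y)\mapsto P_z(s)+E_zy$ gives coordinates, for small $y$, on an open subset of $\Lambda(\mathbb R^J,z)$ that meets $\Lambda(\mathcal A,z)$ only where $y=0$. In these coordinates put
$$
\psi_z=\chi(y)\big\{\omega_z(s)+u(s)^\top E_zy\big\}, \tag{4.8}
$$
where the cutoff $\chi$ equals one near zero. If $d=J$, the variable $y$ is absent. By (4.2), $\nabla\psi_z(P_z(s))=u(s)$, and Lemma 8 applies with $\mathcal A'=\mathcal A$.

(ii) Take an analytic chart with $\gamma(0)=a$, and let $\mathcal H$ be spanned by $e_2,\dots,e_d$. The determinant of the $J$ vectors $A_ze_l$, $z\le K$, $l\ge2$, is a polynomial in the Hessians at $a$. To see that it is nonzero, write $\mathbb R^J$ as a direct sum of $K$ subspaces, each complementary to $(B\mathcal H)^\perp$. Each such subspace is a graph over $B\mathcal H$, and hence the image of $B\mathcal H$ under a symmetric matrix. By flexibility, the determinant is nonzero for almost every $\theta$.

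For such $\theta$, the equations $\partial_l\omega_z=u^\top A_ze_l$, $l\ge2$, express $u$ near the origin as a linear function of these derivatives, with analytic coefficients. The remaining equations of (4.2) become
$$
\partial_1\omega=\sum_{l\ge2}M_l(s)\,\partial_l\omega
$$
with analytic matrices $M_l$. By the Cauchy–Kovalevskaya theorem, this system has a local solution for any analytic data on $\{s_1=0\}$.

As $d\ge2$, the germs of solutions form an infinite-dimensional space. Those with $u=\lambda\gamma+c$ form a space of dimension at most $1+J+K$. Take a germ outside the latter space. Define $\psi_z$ by (4.8), with an additional cutoff in $s$, and apply Lemma 8 to a small $\mathcal A'$. ∎

## 5. Applications

### 5.1. General ARUM and mixed logit

Let $\mathcal A$ be bounded, and take any smooth ARUM with $K$ control values. Let $\chi$ be a cutoff equal to one near the closure of $\mathcal A$. By Lemma 7, the functions $G_z+\chi q_z$ define smooth ARUM when the $q_z$ are polynomials of degree at most $m+1$ with small coefficients. This family is flexible. Under the conditions of Theorem 2, almost every small perturbation of this kind is therefore identified.

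A more familiar family is the logit with random intercepts,
$$
G_z(a)=\sum_iw_{iz}\,\ell(a+\mu_i),\qquad \ell(a)=\log\Big(1+\sum_je^{a_j}\Big),
$$
in which each population $z$ has its own positive weights $w_{iz}$ that sum to one.

**Corollary 1.** *Let $\mathcal A$ be bounded and analytic. There is a finite set of points $\mu_i$ with the following property, which is shared by every larger finite set. If $K(d-1)>J$, almost all weights give a structure that is identified from arbitrarily small supports. If $K(d-1)\le J$, almost none do.*

*Proof.* By Theorems 2 and 3, it suffices to verify flexibility. It holds at $a$ if the lists of derivatives of $\ell$, of orders $1,\dots,m+1$, at the points $a+\mu_i$ lie in no affine hyperplane.

Suppose that the lists at all points of $\mathbb R^J$ lay in one. Then $q(\partial)\ell$ would be constant for a nonzero polynomial $q$ with $q(0)=0$. Where $\sum_je^{a_j}<1$, we have $\ell(a)=\sum_{\alpha\ne0}c_\alpha e^{\alpha^\top a}$, summed over multi-indices, with every $c_\alpha\ne0$. So $q(\alpha)=0$ for every multi-index, which forces $q=0$.

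Hence finitely many $\mu_i$ suffice at any given $a$, and so in a neighbourhood of it. Compactness of the closure of $\mathcal A$ completes the proof. ∎

Identification carries over to welfare. By (4.2), the surplus $\tilde G_z(u)=u^\top P_z-\omega_z$ has differential $P_z^\top du$. The differences $G_z(h(x))-G_z(h(x'))$ are thus identified up to the common scale $\lambda$.

### 5.2. Logit with a control function

Suppose that $Z$ is scalar and that the data come from $G_z(a)=\ell(a+\rho z)$, where $\rho\in\mathbb R^J$. Put $\rho_0=0$. The researcher does not know this functional form.

**Corollary 2.** *Let $d\ge2$. Suppose that the sums $\rho_j+\rho_k$, $0\le j<k\le J$, are distinct, and that $\mathcal Z$ has at least $J(J+1)/2$ points. Then the structure is identified from arbitrarily small supports.*

*Proof.* Let $p_0,\dots,p_J$ be the choice probabilities, and set $e_0=0$ and $a_0=0$. Then
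$$
H_z=\sum_{j<k}p_jp_k(e_j-e_k)(e_j-e_k)^\top,\qquad p_jp_k=p_0^2\,e^{a_j+a_k}e^{(\rho_j+\rho_k)z}.
$$
The matrices in the sum are a basis of the symmetric matrices. A square matrix $(e^{r_iz_n})$ with distinct real $r_i$ and distinct real $z_n$ is nonsingular. So the $H_z$ span all symmetric matrices.

If every $A_z^\top V$ is symmetric, then $B^\top\xi\xi^\top V$ is symmetric for every $\xi\in\mathbb R^J$. That is,
$$
(\xi^\top Be_k)(\xi^\top Ve_l)=(\xi^\top Be_l)(\xi^\top Ve_k)\quad\text{for all }k,l.
$$
The columns of $B$ are independent, so unique factorization of polynomials gives $V\in\mathbb RB$. Apply Theorem 1. ∎

If $\rho=0$, all values of $z$ give the same link, and Theorem 3(i) with $K=1$ shows that identification fails. It is the dependence between the errors and the control that identifies the model.

The logit also shows that the exceptional structures in Theorem 2 can have links that vary with $z$. Let $\mathcal Z=\{0,1\}$, let $\mathcal A$ be open and bounded, and put $c_j=e^{-\rho_j}$ with $\rho\ne0$. Write $p$ and $q$ for the choice probabilities at $z=0$ and $z=1$, so that $p_j=c_jq_j/\sum_kc_kq_k$. Consider
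$$
\psi_0=\sum_{j=0}^Jc_j(p_j\log p_j-p_j),\qquad \psi_1=\sum_{j=0}^Jc_jq_j\log\frac{c_jq_j}{\sum_kc_kq_k}.
$$
Both have gradient $(c_j\log p_j-\log p_0)_{j\ge1}$, which is not affine in $a$. After cutoffs, Lemma 8 shows that this structure is not identified, although (1.2) holds for $J\ge3$.

### 5.3. Supports that vary with the control

When the support of $(X,Z)$ is not a product, Theorems 1 and 2 can be applied to product subsets $\mathcal X_i\times\mathcal Z_i$. Each identified subset gives $\tilde h=\lambda_ih+c_i$ on $\mathcal X_i$. The constants of two subsets coincide if $h$ takes at least two values on $\mathcal X_i\cap\mathcal X_{i'}$, which can be checked from $\Pi$. If such overlaps connect all the subsets, then $h$ is identified on their union. This is the argument by which Fosgerau and Kristensen (2021) paste across controls, now with a scale as well as a location to be matched.

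The results also apply to their model $\Lambda(g(w)+h(x),z)$ when its link satisfies Assumptions 1 and 2. Treat $W$ as the regressor and $(X,Z)$ as the control. Under the conditions of Theorem 1, $g$ is identified up to location and scale, so it need not be known in advance.

## 6. Conclusion

Utility maximization and a shifter of the error distribution generically identify a nonparametric multinomial choice model, with no known index component and no alternative-specific regressors. For identification from arbitrarily small supports, the threshold is $K(d-1)>J$. When $K(d-1)<J$, no support is large enough. We have not determined whether a large support can restore identification when $K(d-1)=J$. Estimation is also open, and the linearity of (4.1) in the unknown index offers a starting point.
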